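# Stability of Prior Global Search under Arbitrary I.I.D. Uncertainty. How Often Can Greedy Search Win?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ananev and Khlyupin showed that a greedy walker can have a smaller mean cost than a searcher following the a priori shortest path, when unit edge weights receive independent nonnegative penalties that are redrawn at every step. We ask how large the *probability* of a greedy win can be, over all laws of the penalty. On every finite connected graph, this probability is within a factor 2 of an explicit integral for a killed random walk. For a prescribed source and target the factor 2 is sharp. The proof rests on an extension of the ballot theorem to non-exchangeable votes. We then take a uniformly random source and target, and consider all graphs with $N$ vertices, mean degree at most $c$ and diameter at most $D$, where $D\to\infty$ and $D=N^{o(1)}$. The largest winning probability is $\min(1,c\ln D/\ln N)^2+o(1)$, so the critical curve is $D^c=N$. We also find the critical windows for random regular and Erdős–Rényi graphs, and the order of the winning probability on all vertex-transitive graphs of degree at least 3.

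## I. INTRODUCTION

Two couriers leave the same depot for the same address. One follows the shortest route on the map and pays for every delay on it. The other has no map and always takes the street that is cheapest at the moment. If delays are rare but enormous, the second courier can have the better yearly average while losing on almost every day. A customer with one parcel needs to know who is likely to win.

Ananev and Khlyupin [1] introduced these strategies as the D-searcher and the G-searcher, and studied the ratio $z$ of the G-searcher's mean route weight to the D-searcher's. Their penalty equals $u$ with probability $p$ and is zero otherwise. From a tree approximation they concluded that some choice of $(u,p)$ gives $z<1$ for any connectivity and diameter. Their simulations found scale-free networks more robust than the approximation predicts.

We allow an arbitrary penalty law and ask for the largest probability $Q$ of a greedy win. This quantity depends only on the network. When $Q$ is small, the planned route is usually at least as cheap as the greedy one, whatever the law may be.

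Optimizing the probability of an inequality over all i.i.d. laws is difficult even for a few variables. Bellec and Fritz [2] developed a general method for such problems. The value of $\sup\mathbb P(X_1+X_2+X_3<2X_4)$ was determined only recently, by Zaytsev and Bellec [3], with semidefinite certificates. Our inequality involves a random and unbounded number of variables, so we need a bound that is uniform in their number.

Our lower bound uses the strong disorder limit, in which a sum is dominated by its largest term. This idea is standard for optimal paths [4] and also appears in [2]. It leads to a walk among traps, a type of process well studied on networks [5]. The main work is the upper bound. It extends Bertrand's ballot theorem [6], whose classical generalizations assume exchangeability or stationarity [7]. Greedy walks in quenched disorder [8] are a different model. To our knowledge, $Q$ has not been studied before.

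Section II proves the results for general graphs. Section III treats the synthetic network families simulated in [1]. The more technical proofs are in the Supplemental Materials.

## II. WINNING PROBABILITY UNDER UNCERTAINTY IN NETWORKS

Let $G$ be a finite connected simple graph with $N$ vertices, degrees $d_v$, mean degree $c$, minimum degree $\delta$ and diameter $D$. The source $s$ and target $t\ne s$ are at distance $L$. Each time an edge is inspected, it receives a weight $1+\xi$, where $\xi\in[0,\infty)$ has law $\mathbb P_\xi$. As in the simulations of [1], all draws are independent, including those of different searchers.

### A. The two searchers

The D-searcher pays $W^D$, a sum of $L$ weights. The G-searcher draws the weights of all incident edges and takes a lightest one, breaking ties uniformly. It stops on reaching $t$, after $\tau\ge L$ steps, having paid $W^G$.

By symmetry, the chosen edge is uniform and independent of the weight paid. The trajectory $X=(X_0,\dots,X_\tau)$ is therefore a simple random walk for every $\mathbb P_\xi$. Define
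$$Q_{st}=\sup_{\mathbb P_\xi}\mathbb P(W^G<W^D).$$
Let $Q(G)$ be the same supremum when $(s,t)$ is a uniformly random pair of distinct vertices.

Means give little information about $Q$. If $\delta\ge2$, the two-point law has $z\le \mathbb E\tau\,(1+up^2)/(L(1+up))$. This tends to zero for $p=u^{-1/2}$ and $u\to\infty$, on any fixed graph.

Write $\xi=f(U)$, with $U$ uniform on $(0,1)$ and $f$ nonincreasing. We call $U$ the *mark* of the draw, so small marks are expensive. The D-searcher has uniform marks $U_1,\dots,U_L$. The G-searcher takes the largest available mark. Given $X$, its marks $V_0,\dots,V_{\tau-1}$ are independent, with $\mathbb P(V_i\le p\mid X)=p^{d_{X_i}}$. Let $U_*$ and $V_*$ be the smallest marks of the two searchers.

### B. Strong disorder and a killed walk

For $0<p<1$ put
$$\Lambda(p)=-\sum_{i<\tau}\ln\left(1-p^{d_{X_i}}\right),\qquad S_{st}(p)=\mathbb P(V_*>p)=\mathbb E e^{-\Lambda(p)}.$$
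Thus $S_{st}$ is the probability of reaching $t$ for a walk that is killed with probability $p^{d_v}$ on each departure from $v$. Define
$$\Omega_{st}=\mathbb P(U_*<V_*)=\int_0^1L(1-p)^{L-1}S_{st}(p)\,dp. \tag{1}$$

Take Pareto weights $1+\xi=U^{-1/\alpha}$. Then $W^G\le\tau V_*^{-1/\alpha}$ and $W^D\ge U_*^{-1/\alpha}$. On the event $U_*<V_*$, the G-searcher wins for all small enough $\alpha$. Hence
$$\Omega_{st}\le Q_{st},\qquad \mathbb E\,\Omega_{st}\le Q(G)\le\mathbb E\,Q_{st}. \tag{2}$$

Conditioning on the first step gives the linear system
$$S_{tt}=1,\qquad \sum_{v'\sim v}(S_{v't}-S_{vt})=\frac{d_vp^{d_v}}{1-p^{d_v}}\,S_{vt}\quad(v\ne t). \tag{3}$$
When we sum over $v\ne t$, only the edges at $t$ remain on the left. Therefore
$$\sum_{v\ne t}d_vp^{d_v}S_{vt}(p)\le d_t. \tag{4}$$

Let $\mathcal R_{st}$ be the effective resistance. The expected number of visits to $v$ before $\tau$ equals $d_v$ times the voltage at $v$, when a unit current flows from $s$ to the grounded vertex $t$ [9]. It is thus at most $d_v\mathcal R_{st}$. A union bound gives
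$$1-S_{st}(p)\le\mathcal R_{st}\,\Phi(p),\qquad \Phi(p)=\sum_vd_vp^{d_v}. \tag{5}$$

### C. No uncertainty does more than twice as well

Reveal all marks in increasing order. Say that D *leads* if, at some moment, more of its marks than of G's have been revealed. If D never leads, the order statistics satisfy $V_{(j)}\le U_{(j)}$ for all $j\le L$. Then $W^G\ge W^D$ for every $f$. So a greedy win requires a lead, and the following lemma bounds the probability of one.

**Lemma 1 (ballot inequality).** Consider independent clocks, each ringing once. There are $L\ge1$ D-clocks with hazard rate 1. There are $T\ge1$ G-clocks with continuous nondecreasing hazard rates $r_i(x)$, where $0<r_i(x)\le1$ for $x>0$. Put $r=\sum_i r_i$ and $\Lambda=\int_0^x r$. Let $\omega$ be the probability that a D-clock rings first, and let $h$ be the probability that D ever leads. Then
$$h\le\frac{L\omega}{L-(L-1)\omega}, \tag{6}$$
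$$1-h\ge e^{-Lx}\left(1-\frac{Lx}{\Lambda}\right)\quad\text{for every }x>0, \tag{7}$$
$$h-\omega\le\int_0^\infty e^{-Lx-\Lambda}\min\left(1,\frac{L(L-1)}{r^2}\right)r\,dx. \tag{8}$$

If all $r_i=1$ and $T\ge L$, then (6) is an equality: it is the ballot theorem $h=L/(T+1)$. The proof is in Supplement S1.

To apply the lemma, condition on $X$ and reveal the mark $p$ at time $x=-\ln(1-p)$. The D-marks then have hazard rate 1. A G-mark drawn at a vertex of degree $d$ has hazard rate
$$\frac{(1-p)\,d\,p^{d-1}}{1-p^d}=\frac{d}{1+p^{-1}+\dots+p^{-(d-1)}},$$
which is nondecreasing and at most 1. The cumulative hazard is $\Lambda(p)$. Moreover, $\mathbb E\omega=\Omega_{st}$ and $Q_{st}\le\mathbb Eh$.

Use (6) when $\omega\le L/(2L-1)$, and use $h\le1$ otherwise. In both cases $h\le(2-1/L)\omega$.

There is also an additive bound. Since $y/(1-y)\ge-\ln(1-y)$, we have $r\ge\delta\Lambda(1-p)/p$. Consequently
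$$e^{-Lx}\frac{L(L-1)}{r^2}\le\frac{L(L-1)p^2(1-p)^{L-2}}{(\delta\Lambda)^2}\le\frac{2}{(\delta\Lambda)^2},$$
because the middle numerator is twice a binomial probability. Taking $\Lambda$ as the integration variable in (8), we get
$$h-\omega\le\int_0^\infty\min\left(1,\frac{2}{(\delta\Lambda)^2}\right)d\Lambda=\frac{2\sqrt2}{\delta}.$$
Averaging over $X$ proves the inequalities in our first theorem.

**Theorem 1.** For every finite connected graph and all $s\ne t$,
$$\Omega_{st}\le Q_{st}\le\min\left\{\left(2-\frac1L\right)\Omega_{st},\ \Omega_{st}+\frac3\delta\right\}.$$
The supremum of $Q_{st}/\Omega_{st}$ over all graphs and pairs equals 2.

Graphs approaching the factor 2 are constructed in Supplement S2. We also record a consequence of (7) and of the event $\{U_*\le p<V_*\}$. For every $p\in(0,1)$,
$$\left(1-(1-p)^L\right)S_{st}(p)\le\Omega_{st}\le Q_{st}\le1-(1-p)^L+\mathbb E\min\left(1,\frac1{\Lambda(p)}\right). \tag{9}$$

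### D. Critical behavior

From now on $(s,t)$ is random. Fix a real $k\ge2$, and call a vertex *low* if its degree is at most $k$. Let $\nu(k)$ be the fraction of vertices that are not low. We show that a low endpoint handicaps the G-searcher.

First fix $s$ and run the walk forever. If $t$ is the $m$-th new low vertex it discovers, the conditional probability of survival until $t$ is at most $(1-p^k)^{m-1}$. Hence $\sum_{t\ne s,\ t\text{ low}}S_{st}\le p^{-k}$.

Next fix $t$. By (4), $\sum_{s\ne t,\ s\text{ low}}S_{st}\le d_tp^{-k}$. Together these give
$$\mathbb E\left[S_{st}(p);\ s\text{ or }t\text{ is low}\right]\le\min(1,\beta p^{-k}),\qquad \beta=\frac{c+1}{N-1}.$$
The integral of the right side over $p$ is at most $2\beta^{1/k}$. By (1) and Theorem 1, every connected graph satisfies
$$Q(G)\le\nu(k)^2+4D\left(\frac{c+1}{N-1}\right)^{1/k}. \tag{10}$$
This leads to an exact extremal statement, in which $c$ and $D$ denote upper bounds.

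**Theorem 2.** Let $N\to\infty$ and $D\to\infty$ with $\ln D=o(\ln N)$, and let $c\ge2$. Among connected graphs with $N$ vertices, mean degree at most $c$ and diameter at most $D$,
$$\max_GQ(G)=\min\left(1,\frac{c\ln D}{\ln N}\right)^2+o(1).$$

*Proof.* Put $k_0=\ln N/\ln D$, so that $k_0\to\infty$. Passing to subsequences, assume $c/k_0\to\theta\in[0,\infty]$.

The upper bound needs proof only for $\theta<1$. Take $k=(1-\varepsilon)k_0$ in (10). Then $\nu(k)\le c/k\to\theta/(1-\varepsilon)$. Also $(c+1)^{1/k}\to1$, so the second term is $O(D^{1-1/(1-\varepsilon)})=o(1)$. Now let $\varepsilon\to0$.

A matching network is constructed in Supplement S3. ∎

In particular, if the mean degree is bounded and the diameter is $N^{o(1)}$, the G-searcher wins with probability $o(1)$, uniformly over all penalty laws.

## III. RESULTS

### A. Random graph models

Let $\pi_v=d_v/(cN)$, and let $\gamma=1-\lambda_2$ be the spectral gap of the walk. Supplement S4 proves the estimates
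$$\mathcal R_{st}\le\frac1\gamma\left(\frac1{d_s}+\frac1{d_t}\right),\qquad \sum_s\pi_sS_{st}(p)^2\le\left(4+\frac3\gamma\right)\frac{d_t}{\Phi(p)}, \tag{11}$$
and deduces the next lemma. Following the relation $N=c^H$ in [1], we set $H=\ln N/\ln c$.

**Lemma 2.** Consider connected graphs with $c\to\infty$ and $H\to\infty$ that satisfy the following conditions.

1. All degrees are $O(c)$, and all but $o(N)$ of them are at least $c/2$.
2. All nontrivial eigenvalues of the walk have modulus $O(c^{-1/2})$.
3. For some $\kappa\in[0,\infty]$, the ratio $\Phi(b/H)/c$ tends to $0$ for each $b\in(0,\kappa)$ and to $\infty$ for each $b>\kappa$.

Then $Q(G)\to1-e^{-\kappa}$.

Since $\Phi$ is increasing, $H$ may be replaced in condition 3 by any asymptotically equivalent sequence. All limits for random graphs below are in probability.

#### 1. Random regular graphs

**Theorem 3.** Let $G$ be a uniformly random $c$-regular graph. For fixed $c\ge3$,
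$$Q(G)=(1+o(1))\,\frac{\pi/c}{\sin(\pi/c)}\left(\frac{c-2}{(c-1)N}\right)^{1/c}\log_{c-1}N. \tag{12}$$
If $c\to\infty$ and $c=N^{o(1)}$, then
$$Q(G)=1-\exp\left(-HN^{-1/c}\right)+o(1). \tag{13}$$

Since $HN^{-1/c}=Hc^{-H/c}$, the transition occurs where the degree equals the typical distance. For fixed real $y$ and $H=c+yc/\ln c$, the limit of $Q$ is $1-\exp(-e^{-y})$.

*Proof.* For $c=O(N^{2/3})$, the nontrivial adjacency eigenvalues are $O(\sqrt c)$ with high probability [10, Theorem 1.1]. Also $\Phi(b/H)/c=(bN^{1/c}/H)^c$. Lemma 2, applied along subsequences on which $HN^{-1/c}$ converges in $[0,\infty]$, gives (13).

For fixed $c$ we use two known facts. First, $D\sim\log_{c-1}N$ [11]. Counting the vertices in a ball then gives $L\sim\log_{c-1}N$ as well. Second, after $yN$ steps the walk leaves a fraction $e^{-y/\rho}+o(1)$ of the vertices unvisited, where $\rho=(c-1)/(c-2)$ [12]. Thus $\tau/(\rho N)$ converges in law to a standard exponential variable $Y$.

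From $\mathbb P(V_*>p\mid X)=(1-p^c)^\tau$ we obtain
$$\mathbb E[V_*^j\mid X]\le\Gamma(1+j/c)\,\tau^{-j/c}\qquad(j=1,2),$$
with asymptotic equality as $\tau\to\infty$. Now $\omega=\mathbb E[1-(1-V_*)^L\mid X]$, and $Lv-L^2v^2/2\le1-(1-v)^L\le Lv$. Hence $\omega\sim\Gamma(1+1/c)L\tau^{-1/c}$. This tends to zero, so (6) gives $h\sim\omega$.

To pass to expectations, note that $\omega\le h\le2D\tau^{-1/c}$. Since $t$ is uniform, $\mathbb P(\tau\le m)\le m/(N-1)$. So $(\tau/N)^{-1/c}$ has bounded second moment for $c\ge3$, which gives uniform integrability. Finally,
$$\Gamma(1+1/c)\,\mathbb EY^{-1/c}=\Gamma(1+1/c)\,\Gamma(1-1/c)=\frac{\pi/c}{\sin(\pi/c)}.$$
As $\mathbb E\omega\le Q(G)\le\mathbb Eh$, this proves (12). ∎

#### 2. Erdős–Rényi graphs

The transition for regular graphs lies at $c\sim\ln N/\ln\ln N$. Degree fluctuations delay it to the vicinity of the connectivity threshold.

**Theorem 4.** Let $G$ be the giant component of $G(n,q)$, where $nq=\ln n+(a-1)\ln\ln n$ and $a$ is a fixed real number. Then $Q(G)\to0$ for $a\le0$, and $Q(G)\to1-e^{-a}$ for $a>0$.

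In particular, the limit at $nq=\ln n$ is $1-1/e$.

*Proof.* With high probability, the vertices outside the giant component are isolated and number $o(n)$, we have $c\sim\ln n$, and condition 1 holds [13]. Condition 2 holds with high probability for the giant component whenever $nq\ge(\frac12+\varepsilon)\ln n$ [14, Theorem 1.1].

For condition 3, take $p=b\ln\ln n/\ln n$. Isolated vertices contribute nothing to $\Phi$, so we may sum over the whole graph:
$$\mathbb E\Phi(p)=n(n-1)qp\,\bigl(1-q(1-p)\bigr)^{n-2}=(\ln n)^{1+b-a+o(1)}.$$
For $b<a$, Markov's inequality gives $\Phi/c\to0$.

For $b>a$ we bound the variance. Put $g(d)=dp^d$, which is at most 1 for large $n$. Let $m_i=\mathbb Eg(A+i)$ for $i=0,1$, with $A\sim\mathrm{Bin}(n-2,q)$. For large $n$,
$$0\le m_1=p\left(m_0+\mathbb Ep^A\right)\le m_0\left(p+\frac1{(n-2)q}\right)\le m_0.$$
Conditioning on the edge $vv'$ gives $\mathrm{Cov}(g(d_v),g(d_{v'}))=q(1-q)(m_1-m_0)^2$. Since $\mathbb E\Phi\ge n(1-q)m_0$,
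$$\mathrm{Var}\,\Phi\le\mathbb E\Phi+n^2qm_0^2=o\left((\mathbb E\Phi)^2\right).$$
Thus $\Phi/c\to\infty$, and Lemma 2 applies with $\kappa=\max(a,0)$. ∎

### B. Lattices and other transitive graphs

On vertex-transitive graphs the curve $D^c=N$ decides the outcome even without the restriction $D=N^{o(1)}$.

**Theorem 5.** Let $G$ be connected and vertex-transitive, of degree $c\ge3$, and put $\kappa=DN^{-1/c}$. There is an absolute constant $a_0>0$ such that
$$a_0\min(1,\kappa)\le Q(G)\le7\kappa.$$
Along any sequence of such graphs with $D\to\infty$, we have $Q(G)\to1$ if and only if $\kappa\to\infty$.

*Proof.* The upper bound is (10) with $k=c$, using $N\ge4$.

For the lower bound we use a theorem of Tessera and Tointon [15, Theorem 2.3]. For an absolute constant $C$, every finite connected transitive graph satisfies
$$\mathcal R_{st}\le C\left(\frac1c+\frac{D^2\ln(N/c)}N\right). \tag{14}$$
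Young's inequality gives $cD^2\ln N\le5cD^2N^{1/5}\le N+4(cD^2)^{5/4}$. Put $\kappa'=\min(\kappa,D^{1/6})$, so that $(D/\kappa')^c\ge\max(N,D^{5/2})$. By (5), there is an absolute constant $A\ge1$ with
$$1-S_{st}(p)\le C\left(2N+4c^{5/4}D^{5/2}\right)p^c\le(ApD/\kappa')^c.$$

A geodesic of length $D$ contains the centers of at least $(D+1)/(2j+1)$ disjoint balls of radius $j$, all of the same size. Therefore $\mathbb P(L\le yD)\le3y$ for every $y>0$. Taking $p=\varepsilon\kappa'/(AD)$ in (9), with $0<\varepsilon<1$, gives
$$Q(G)\ge(1-\varepsilon)(1-3y)\left(1-e^{-\varepsilon y\kappa'/A}\right).$$
Since $\kappa'\ge\min(1,\kappa)$, this proves the lower bound. It also shows that $\kappa\to\infty$ implies $Q\to1$.

Conversely, suppose that $\kappa\le\kappa_0$ and $D\to\infty$. Choose $b\ge\kappa_0$ with $(b/\kappa_0)^3\ge8b$, and take $p=b/D$. With probability at least $1/2$ we have $\tau\ge N/2$, and then $\Lambda(p)\ge\tau p^c\ge4b$. For large $D$ we also have $Lx\le2b$. By (7), $Q(G)\le1-e^{-2b}/4$. ∎

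For the periodic lattice $\mathbb Z_m^d$ with $d\ge2$ and $m\ge3$, we get $\kappa=d\lfloor m/2\rfloor/\sqrt m$. So $Q\to1$ whenever $N\to\infty$.

All three behaviors occur in one family. Take the $n\times n$ upper unitriangular matrices modulo $m$, with generators $I\pm E_{i,i+1}$, for fixed $n\ge3$ and $m\to\infty$. Here $c=2(n-1)$ and $N=m^{n(n-1)/2}$. Also $D\asymp m$: the entry $(1,2)$ gives the lower bound, and commutators produce any elementary matrix in $O(m)$ steps. Hence $\kappa\asymp m^{1-n/4}$. Thus $Q\to1$ for $n=3$, $Q$ stays away from 0 and 1 for $n=4$, and $Q\to0$ for $n\ge5$.

### C. Robustness of scale-free networks

The robustness seen numerically for means in [1] has a rigorous counterpart for probabilities.

**Corollary 6.** Consider connected graphs with $N\to\infty$.

(i) Suppose that $\nu(k)\le Ck^{1-\sigma}$ for all $k\ge1$ and that $D\le(\ln N)^C$, where $C$ and $\sigma>2$ are constants. Then $Q(G)=O\left((\ln\ln N/\ln N)^{2\sigma-2}\right)$.

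(ii) Suppose that $c$ and $1/\gamma$ are bounded, that $\delta\ge2$, and that the fraction of vertices of degree $\delta$ is bounded away from zero. Then $Q(G)=N^{-1/\delta+o(1)}$.

*Proof.* In (i) the mean degree is bounded. Apply (10) with $k=\varepsilon\ln N/\ln\ln N$. The second term is $O((\ln N)^{C-1/\varepsilon})$, which is negligible for small fixed $\varepsilon$.

In (ii) we have $\Phi(p)\asymp Np^\delta$. By (5) and (11), $S_{st}(p)\ge1/2$ at $p=\varepsilon N^{-1/\delta}$ for small fixed $\varepsilon$. So (9) gives $Q(G)\ge p/2$. In the other direction, (11) gives $\mathbb ES_{st}(p)=O((Np^\delta)^{-1/2})$, and the spectral gap implies $D=O(\ln N)$. Hence
$$Q(G)\le2D\int_0^1\mathbb ES_{st}(p)\,dp=O\left(N^{-1/\delta}\ln^2N\right).\qquad∎$$

Part (i) allows any community structure. Part (ii) shows that on such expanders the exponent is set by the smallest degree, not by the hubs. When $\delta=c/2$, as in preferential attachment, the exponent is twice that of a random regular graph with the same mean degree.

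## IV. DISCUSSION

### A. Memory and maps

One might expect a cleverer local searcher to win more often. Consider any strategy on a $c$-regular graph, $c\ge3$, that knows the map and remembers its past, but recognizes the target only on arrival.

Run the strategy without a target, and order the vertices other than $s$ by first visit, placing unvisited ones last. The rank $K$ of $t$ is uniform on $\{1,\dots,N-1\}$ and independent of the run. The strategy pays at least the first $K$ of a sequence of independent minima of $c$ weights. The D-searcher pays at most a sum of $D$ independent weights. By Lemma 1, the strategy wins with probability at most
$$2D\,\mathbb EK^{-1/c}\le3D(N-1)^{-1/c}.$$
By Theorem 5, no such strategy improves on $Q(G)$ by more than an absolute factor on transitive graphs.

### B. Miniaturization under heavy tails

In [1], a shrinking agent is modelled by a finer lattice, on which global search eventually prevails in the mean. A fixed heavy-tailed law behaves in the opposite way.

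On $\mathbb Z_m^d$ with fixed $d\ge2$, take weights $U^{-1/\alpha}$ with fixed $0<\alpha<1/d$. Choose $\eta$ with $d\alpha<\eta<\min(1,2d\alpha)$. A minimum of $2d$ weights has a finite $\eta$-th moment. Subadditivity, the bound $\mathbb E\tau\le cN\mathcal R_{st}$ and (14) give $\mathbb E(W^G)^\eta\le m^{d+o(1)}$. Hence, with high probability,
$$W^G\le m^{d/\eta+o(1)},\qquad W^D\ge U_*^{-1/\alpha}\ge m^{1/\alpha-o(1)}.$$
Since $d/\eta<1/\alpha$, the G-searcher wins with probability tending to 1 as the lattice is refined.

## V. CONCLUSION

For independent, freshly drawn penalties, the killed walk (3) determines the best chance of a greedy win within a factor 2. It does so with vanishing additive error when the minimum degree grows. For random endpoints, the critical curve is $D^c=N$, both for extremal networks of growing subpolynomial diameter and for transitive graphs of degree at least 3.

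We have not found the exact limit of $Q$ for bounded-degree graphs on the critical curve. Our examples for the factor 2 use leaves and a prescribed pair, and the best factor for $\delta\ge2$ remains open.

## SUPPLEMENTAL MATERIALS

### S1. Proof of the ballot inequality

We insert a time-dependent, non-integer number of G-votes into the classical ballot formula [6], and show that the result is a supermartingale.

Let $\omega(x)$ be the probability that a D-clock rings first, given that no clock rings before $x$. Regarding $\Lambda$ as a function of time,
$$\omega(x)=\int_x^\infty Le^{-L(y-x)-\Lambda(y)+\Lambda(x)}\,dy.$$
Then $\omega'=(L+r)\omega-L$. Since $r$ is nondecreasing, $\omega(x)\le L/(L+r(x))$. Define $B(x)=L/\omega(x)-L$. It follows that
$$B\ge r,\qquad B'=(B+L)(B-r)\ge0.$$

Suppose that by time $x$ exactly $j$ D-clocks and $g$ G-clocks have rung. Put
$$\ell=L-j,\qquad k=g-j+1,\qquad b=B(x)-g.$$
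A lead occurs when $k$ reaches 0. It becomes impossible when $g$ reaches $L$. Stop the process at the first of these events, and set
$$\varphi=\prod_{i=1}^k\frac{\ell-k+i}{b+i}\quad\text{if }g<L,\qquad \varphi=0\quad\text{if }g\ge L.$$
In particular, $\varphi=1$ at a lead.

Start at a time $x_0$ with $B(x_0)>L-1$. Until stopping, $b>L-1-g=\ell-k\ge0$, so every factor of $\varphi$ lies in $(0,1)$.

A D-ring occurs at rate $\ell$ and multiplies $\varphi$ by $(b+k)/\ell$. A G-ring multiplies $\varphi$ by $(\ell-k)/b$. Each G-clock that has rung removes at most 1 from the total hazard, so G-rings occur at a rate $\tilde r\ge r-g$. Thus $b-\tilde r\le B-r$. The drift of $\varphi$, divided by $\varphi$, is
$$(b-\tilde r)\,\frac{b+k-\ell}{b}-B'\sum_{i=1}^k\frac1{b+i}\ \le\ (B-r)-\frac{(B+L)(B-r)}{b+1}\ \le\ 0.$$
Here we used $0<(b+k-\ell)/b\le1$, $k\ge1$ and $b+1\le B+L$.

So $\varphi$ is a bounded supermartingale. Given any history up to $x_0$ without a lead, the probability of a later lead is at most the current value of $\varphi$.

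The factor with $i=k$ equals $\ell/(b+k)=(L-j)/(B+1-j)$. We obtain two bounds for the probability of a later lead:

- If no D-clock has rung by time $x$, it is at most $L/(B(x)+1)$.
- If, in addition, exactly one G-clock has rung, it is at most $L(L-1)/(B(x)(B(x)+1))$.

Both bounds remain true when $B(x)\le L-1$, since they are then at least 1.

The first bound at $x=0$ is (6). For $x>0$, no D-clock has rung with probability $e^{-Lx}$, and $B\ge r\ge\Lambda/x$. The first bound then gives (7). Finally, the first ring is a G-ring at time $x$ with density $re^{-Lx-\Lambda}$. Integrating the second bound against this density gives (8). ∎

### S2. The factor 2 is sharp

Fix $0<\lambda<1$ and $L\ge4$. Take layers $A_0=\{s\},A_1,\dots,A_{L-1},A_L=\{t\}$, of sizes $n_i=M^{3^i}$ for $1\le i\le L-1$. Join consecutive layers completely. For $i\le L-3$, attach $\lfloor\lambda n_{i+1}\rfloor$ leaves to each vertex of $A_i$. Let $M\to\infty$.

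From $A_i$ with $i\le L-3$, the walk enters a leaf with probability tending to $\lambda/(1+\lambda)$. It moves forward with probability tending to $1/(1+\lambda)$. After reaching $A_{L-2}$, it alternates between $A_{L-2}$ and $A_{L-1}$ for order $n_{L-2}$ steps before hitting $t$. The probability of returning to $A_{L-3}$ in that time is $O(n_{L-2}n_{L-3}/n_{L-1})=o(1)$.

The number of leaf visits therefore converges in law to $Z$, a sum of $L-2$ independent geometric variables of mean $\lambda$. Marks drawn at leaves are uniform.

The other marks come from a tight number of steps at degrees at least $M$, and from order $n_{L-2}$ steps at degrees at least $n_{L-2}$. Their minimum tends to 1 in probability. Hence
$$\Omega_{st}\to\mathbb E\frac{L}{L+Z}.$$

Now use the two-point law with $p=1/2$, letting $u\to\infty$ on each fixed graph. In this limit the G-searcher wins whenever it pays fewer penalties. So, with independent binomial variables,
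$$\liminf_{M\to\infty}Q_{st}\ge\mathbb P\left(\mathrm{Bin}(L,\tfrac12)>\mathrm{Bin}(Z,\tfrac12)\right).$$
As $L\to\infty$ we have $Z/L\to\lambda$, so the two right sides tend to $1/(1+\lambda)$ and 1. Letting $\lambda\to1$ completes the proof of Theorem 1. ∎

### S3. The extremal network

We prove the lower bound in Theorem 2, assuming $\theta>0$. Fix $0<y<\min(1,\theta)$ and $\varepsilon>0$ with $y(1+\varepsilon)<\theta$. Put
$$k=\lceil(1+\varepsilon)k_0\rceil,\qquad \ell=\lfloor D/2\rfloor-1,\qquad M=\left\lfloor\frac{yN}{\ell(k-1)}\right\rfloor=N^{1-o(1)}.$$

Take hubs $o_0,\dots,o_\ell$. For $1\le j\le\ell$, block $j$ consists of $M$ disjoint cliques on $k-1$ vertices, with every vertex joined to both $o_{j-1}$ and $o_j$. The hubs and blocks form the *core*. It has $(y+o(1))N$ vertices, all of degree at least $k$. The remaining vertices form a star, whose center is joined to $o_0$ by one edge.

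The diameter is at most $2\ell+2\le D$. The mean degree is at most $y(k+2)+2$, which is at most $c$ for large $N$.

Let $s$ and $t$ lie in the core. A clique together with one of its hubs is a complete graph on $k$ vertices, in which resistances equal $2/k$. Consecutive hubs are at resistance at most $2/M$. Thus
$$\mathcal R_{st}\le\frac4k+\frac{2\ell}M=o(1).$$
By the bound on visits preceding (5), the expected number of steps from $o_0$ into the star before time $\tau$ is at most $\mathcal R_{st}$.

Take $p=D^{-1/(1+\varepsilon/2)}$. The expected number of G-marks below $p$ drawn in the core is at most
$$\mathcal R_{st}\,(k+3)Np^k\le\mathcal R_{st}\,(k+3)N^{1-(1+\varepsilon)/(1+\varepsilon/2)}=o(1).$$
Hence $S_{st}(p)\to1$, uniformly over pairs in the core.

Vertices in distinct blocks $j$ and $j'$ are at distance $2|j-j'|$. Since $Dp\to\infty$, a random pair in the core has $Lp\to\infty$ in probability. Both endpoints lie in the core with probability $y^2+o(1)$. By (2) and (9), $\liminf Q(G)\ge y^2$. Let $y\to\min(1,\theta)$. ∎

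### S4. Spectral estimates and proof of Lemma 2

For a function $g$ on the vertices, let $\mathcal E(g)=\sum_{\text{edges }vv'}(g_v-g_{v'})^2$ and $\bar g=\sum_v\pi_vg_v$. The Poincaré inequality states that $\sum_vd_v(g_v-\bar g)^2\le\mathcal E(g)/\gamma$. By Cauchy–Schwarz,
$$(g_s-g_t)^2\le\left(\frac1{d_s}+\frac1{d_t}\right)\frac{\mathcal E(g)}\gamma.$$
The Dirichlet principle now gives the first, standard, estimate in (11).

For the second, take $g_v=S_{vt}(p)$. Multiplying (3) by $g_v$ and summing by parts gives
$$\mathcal E(g)+\sum_{v\ne t}\frac{d_vp^{d_v}}{1-p^{d_v}}\,g_v^2=\sum_{v\sim t}(1-g_v)\le d_t.$$
Thus $\sum_vd_vp^{d_v}g_v^2\le2d_t$ and $\sum_vd_v(g_v-\bar g)^2\le d_t/\gamma$.

Sum the inequality $\bar g^2\le2g_v^2+2(g_v-\bar g)^2$ with weights $d_vp^{d_v}$. This yields $\bar g^2\Phi\le(4+2/\gamma)d_t$. The variance of $g$ under $\pi$ is at most $d_t/(\gamma cN)\le d_t/(\gamma\Phi)$. Adding the two bounds proves (11).

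Now assume the conditions of Lemma 2. We first show that $L/H\to1$ in probability, by the spectral argument for typical distances used in [16]. By condition 1, a ball of radius $(1-\varepsilon)H$ has at most $N^{1-\varepsilon+o(1)}$ vertices.

For the other direction, let $P$ be the transition matrix, and let $\lambda$ be the largest modulus of a nontrivial eigenvalue. Then
$$\sum_t\pi_t\left(\frac{P^n(s,t)}{\pi_t}-1\right)^2\le\frac{\lambda^{2n}}{\pi_s}.$$
Since every $\pi_v\ge1/(cN)$, at most $(cN)^2\lambda^{2n}$ vertices lie farther than $n$ from $s$. For $n=\lceil(1+\varepsilon)H\rceil$, condition 2 bounds this number by $N^{1-\varepsilon+o(1)}$. So $L/H\to1$, and $(1-b/H)^L\to e^{-b}$ in probability.

Note that $\gamma\to1$ by condition 2. If $b<\kappa$, then (5) and (11) give $S_{st}(b/H)\to1$ whenever $d_s,d_t\ge c/2$. The lower bound in (9) yields $\liminf Q(G)\ge1-e^{-b}$.

If $b>\kappa$, use the second estimate in (11). All but $o(N)$ vertices have $\pi_s\ge1/(2N)$, so $\mathbb ES_{st}(b/H)\to0$. Equivalently, $\Lambda(b/H)\to\infty$ in probability. The upper bound in (9) yields $\limsup Q(G)\le1-e^{-b}$.

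Letting $b\to\kappa$ from each available side proves the lemma. ∎
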